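# Gaussian-Reliable Manifolds: The Normal Approximation in Classification Characterizes Ellipsoids among Compact Connected Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized feature vectors lie on a manifold, yet they are commonly classified by fitting a Gaussian to each class. On the sphere, this is known to reproduce the Bayes rule for certain symmetric pairs of classes. We determine all the compact connected Lipschitz manifolds on which the practice is safe in the worst case. We consider two equally likely classes whose log-densities are quadratic polynomials, which on the sphere are the Fisher-Bingham distributions, and we give the Gaussian classifier its best threshold. If the manifold is an ellipsoid, the largest error among pairs with Bayes error at most $\varepsilon$ has exact order $1/\ln(1/\varepsilon)$. On every other manifold it is at least $1/4$, however small $\varepsilon$ is. The proof passes through the classification of the varieties on which nonnegative quadratics are sums of squares. For congruent classes on a homogeneous manifold, the usual Gaussian classifier singles out the sphere in the same way, with no tuning of the threshold. Finally, on a closed connected analytic submanifold of a sphere that is not itself a sphere, no injective analytic feature map of finite dimension removes the failure.

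**Keywords:** Directional Data, Normal Distributions, Quadratic Discriminant Analysis, Sums of Squares, Varieties of Minimal Degree, Kernel Classifiers.

## 1. Introduction

Invariance in pattern recognition is often obtained by constraining the feature vectors. Dividing by the Euclidean norm places them on a sphere, and dividing a histogram by its sum places it on a simplex. Normalizing several blocks separately gives a product of spheres. Poses and subspaces live on rotation groups and on Stiefel and Grassmann manifolds. On all these sets the natural class models have awkward normalizing constants. A common response is to ignore the constraint and use the Gaussian classifier.

Hamsici and Martinez (2007) asked what this costs on the sphere. They proved that it costs nothing for the von Mises-Fisher and Bingham pairs they called *spherical-homoscedastic*, and, under further conditions, for Kent pairs. They studied other pairs by simulation, finding a small loss when one class is a rotated copy of the other. They then carried their classifiers to kernel spaces. There, however, the data occupies only a submanifold of the feature sphere. The same is true of their object recognition features, which lie on a product of spheres.

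This leads to the question we study: *on which manifolds does the Gaussian classifier have a small error whenever the Bayes error is small?*

We pose it for a favorable model, in which each log-density is a quadratic polynomial. The sample mean and covariance are then sufficient statistics, and the Bayes boundary is a quadric, just as for Gaussian data. We also let the classifier use its best threshold. Even so, among compact connected Lipschitz manifolds, the answer is *the spheres and their affine images, and nothing else*.

On any other such manifold there are classes with Bayes error arbitrarily close to zero and Gaussian error at least $1/4-o(1)$. Apart from one family of curves and one surface, this improves to $p/(2p+2)-o(1)$, where $p$ is the dimension of the affine hull. In that case the two Gaussian fits can also be made arbitrarily close to each other.

Earlier work has treated particular models. Bagyan and Richards (2023) expand the covariance of a high-dimensional Bingham distribution. Wu et al. (2026) show that its entropy differs from the Gaussian log-determinant by a Lipschitz function. Zabolotnii (2026) studies the excess error of quadratic discriminant analysis for elliptical classes. The Mahalanobis distance in a polynomial feature space is essentially a reciprocal Christoffel function, which Pauwels et al. (2018) study on algebraic sets and Lasserre (2022) uses to classify data with noiseless labels. To our knowledge, the manifolds on which the Gaussian classifier is safe have not been characterized.

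Our argument uses the gap between true moment matrices and positive semidefinite matrices, which is familiar from the log-determinant relaxation of Wainwright and Jordan (2006). The varieties without such a gap were identified by Blekherman et al. (2016, 2017), extending Hilbert (1888). We use their theorem to show that the gap causes classification errors on all but three families of manifolds. Two of these families then fail for a different reason, which leaves the ellipsoids.

Section 2 sets up the model. Section 3 states the main theorem and treats ellipsoids. Section 4 proves the converse, which is the main contribution. Kernels are studied in Section 5 and finite samples in Section 6. Section 7 concludes, and Appendix A lists the notation.

## 2. Data on Manifolds

### 2.1 Quadratic Classes

A *data manifold* is a compact connected Lipschitz submanifold $X\subset\mathbb R^p$ of dimension $k\ge1$, with or without boundary. That is, $X$ is locally bi-Lipschitz homeomorphic to open subsets of a closed half-space of $\mathbb R^k$. We always work in the affine hull of $X$, so $X$ lies in no hyperplane. Let $\sigma$ be the $k$-dimensional Hausdorff measure on $X$, scaled to have mass one.

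A *quadratic* is a polynomial of degree at most two. A *quadratic class* is a distribution

$$dP=Z^{-1}e^{-H}\,d\sigma,\qquad H\text{ quadratic},\quad \min_X H=0. \tag{1}$$

On $S^{p-1}$ these are the Fisher-Bingham distributions, which include the von Mises-Fisher, Bingham and Kent models. Two classes are *congruent* if an isometry of $\mathbb R^p$ that preserves $X$ maps one to the other.

Three families of data manifolds play a special role.

- An *ellipsoid* is an invertible affine image of the surface $S^{p-1}$, $p\ge2$.
- A *trigonometric curve* of degree $d\ge2$ is a closed curve in $\mathbb R^{2d}$, parametrized by an angle $\theta$, whose affine functions are exactly the ratios $T(\theta)/F(\theta)$. Here $T$ ranges over the trigonometric polynomials of degree at most $d$, and $F$ is a fixed positive one.
- A *Veronese surface* is a surface in $\mathbb R^5$, parametrized by $\pm u\in S^2$, whose affine functions are exactly the quadratic forms in $u$.

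We call the last two families *exceptional*.

### 2.2 Parameter Estimation

Write $v(x)=(1,x^T)^T$. The Gaussian fit of a probability measure $\mu$ has the same mean $m$ and covariance $\Sigma$ as $\mu$. It is encoded by the moment matrix $M(\mu)=\int vv^T\,d\mu$. We say that $\mu$ is *spanning* if $M(\mu)\succ0$. Every quadratic class is spanning.

A *tilt* of $\mu$ is a probability measure proportional to $e^q\mu$, with $q$ quadratic. For a compact set $Y$, let

$$\mathcal K(Y)=\operatorname{conv}\{v(y)v(y)^T:y\in Y\}.$$

We use a standard fact about exponential families. If $\mu$ has compact support $Y$, the moment matrices of its tilts form exactly the relative interior of $\mathcal K(Y)$ (Barndorff-Nielsen, 1978, Chapter 9).

### 2.3 Distance Calculation

For spanning $\mu$, define

$$K_\mu(x)=v(x)^TM(\mu)^{-1}v(x)=1+(x-m)^T\Sigma^{-1}(x-m)=\max_{f}\frac{f(x)^2}{\int f^2\,d\mu}, \tag{2}$$

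where $f$ ranges over the nonzero affine functions. This function does not depend on the basis chosen for the affine functions, and $\int K_\mu\,d\mu=p+1$.

Let $P_1,P_2$ be equally likely classes, and put $L=K_2-K_1$. The Gaussian classifier with threshold $\tau$ chooses class 1 when $L(x)>\tau$. Its error is

$$R(\tau)=\tfrac12P_1(L\le\tau)+\tfrac12P_2(L>\tau). \tag{3}$$

The usual Gaussian classifier takes $\tau_G=\ln|\Sigma_1|-\ln|\Sigma_2|$ and has error $R_G=R(\tau_G)$. The *calibrated* error is $R_{\rm cal}=\inf_\tau R(\tau)$. With $R^*$ the Bayes error, we have $R^*\le R_{\rm cal}\le R_G$. Considering $\tau\ge0$ and $\tau<0$ separately gives

$$R_{\rm cal}\ge\tfrac12\min\{P_1(L<0),\,P_2(L>0)\}. \tag{4}$$

## 3. Gaussian-Reliable Manifolds

**Definition 1** *Let $\rho_X(\varepsilon)$ be the supremum of $R_{\rm cal}$ over all pairs of quadratic classes on $X$ with $R^*\le\varepsilon$. We call $X$ Gaussian-reliable if $\rho_X(\varepsilon)\to0$ as $\varepsilon\to0$.*

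**Theorem 2** *A data manifold $X\subset\mathbb R^p$ is Gaussian-reliable if and only if it is an ellipsoid. More precisely, let $0<\varepsilon<1/2$.*

*(a) If $X$ is an ellipsoid, there is a constant $C_X$, equal to $15p(p+1)$ for the sphere, such that*

$$\frac{1}{32\ln(1/\varepsilon)+8}\le\rho_X(\varepsilon)\le\frac{C_X}{\ln(1/\varepsilon)}.$$

*(b) If $X$ is not an ellipsoid, then $\rho_X(\varepsilon)\ge1/4$.*

*(c) If $X$ is neither an ellipsoid nor exceptional, there are quadratic classes with*

$$R^*<\varepsilon,\qquad R_{\rm cal}>\frac{p}{2(p+1)}-\varepsilon,\qquad (1+\varepsilon)^{-1}M(P_1)\preceq M(P_2)\preceq(1+\varepsilon)M(P_1). \tag{5}$$

We prove (a) here, and (b) and (c) in Section 4.

An affine change of coordinates alters none of the errors. We may therefore identify an ellipsoid with $S^{p-1}$, on which $\sigma$ has a smooth positive density. Let $\Lambda$ be the ratio of the largest to the smallest value of this density, and put

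$$\nu=3p+2\ln\Lambda.$$

The first assertion of the next lemma is the classical optimality condition for the trust region problem (Moré and Sorensen, 1983).

**Lemma 3** *Let $P$ be a quadratic class (1) on an ellipsoid $X$. Then $H$ agrees on $X$ with a sum of squares of affine functions, and $E_Pe^{H/2}\le e^{\nu/2}$.*

**Proof** Let $z$ minimize $H$ on the sphere. Then $\nabla H(z)$ is a multiple of $z$, and $z^T(x-z)=-\|x-z\|^2/2$ on the sphere. Hence $H(x)=(x-z)^TB(x-z)$ there, for a symmetric matrix $B$. Up to sign, the chords $x-z$ take every direction not orthogonal to $z$. So $B\succeq0$, which proves the first assertion.

Choose orthonormal coordinates in which $B=\operatorname{diag}(\lambda_i)$, the smallest eigenvalue is $\lambda_1$, and $z_1\ge0$. On the sphere,

$$H(x)=\sum_{i\ge2}(\lambda_i-\lambda_1)x_i^2-2\sum_{i\ge1}\lambda_iz_ix_i+\text{const}.$$

Therefore $h(y)=H(\sqrt{1-\|y\|^2},y)$ is convex on the unit ball of $\mathbb R^k$, where $k=p-1$. It vanishes at $y_0=(z_2,\dots,z_p)$. At the corresponding point of the lower hemisphere, $H$ is at least $h(y)$. The area element on either hemisphere is $(1-\|y\|^2)^{-1/2}dy$.

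Use polar coordinates $y=y_0+ru$. Along a ray, $1-\|y\|^2=(b-r)(r+b')$ with $b,b'\ge0$. Fix $t>0$. The set $\{h\le t\}$ meets the ray in an interval $[0,\ell]$ with $\ell\le b$, and convexity gives $h\le t/2$ on $[0,\ell/2]$. For $\ell>0$, put

$$I(\ell)=\int_0^\ell\frac{r^{k-1}\,dr}{\sqrt{(b-r)(r+b')}},\qquad J=\int_0^\ell\frac{r^{k-1}\,dr}{\sqrt{b\,(r+b')}}.$$

Rescaling $r$ shows that $I(\ell/2)\ge2^{-k}J$.

In the other direction, $b-r\ge b(1-r/\ell)$. The function $(1-r/\ell)^{-1/2}$ increases and $(r+b')^{-1/2}$ decreases. Chebyshev's integral inequality, for the probability density $kr^{k-1}/\ell^k$, gives

$$I(\ell)\le J\,k\int_0^1\frac{s^{k-1}\,ds}{\sqrt{1-s}}=J\prod_{j=1}^k\frac{2j}{2j-1}\le2^kJ.$$

Thus $I(\ell)\le4^kI(\ell/2)$. Integrate over the rays, and allow a factor 2 for the lower hemisphere and a factor $\Lambda$ for the density. This gives $\sigma(H\le t)\le\Lambda4^p\,\sigma(H\le t/2)$. Consequently,

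$$\int e^{-H/2}d\sigma=\int_0^\infty e^{-t}\sigma(H\le2t)\,dt\le\Lambda4^p\int e^{-H}d\sigma.$$

So $E_Pe^{H/2}\le\Lambda4^p\le e^{\nu/2}$. ■

By Jensen's inequality, $E_PH\le\nu$. Applying (2) to each square in $H$ shows that, for every spanning $\mu$ on $X$,

$$H(x)\le K_\mu(x)\int H\,d\mu\qquad(x\in X). \tag{6}$$

In particular, $H\le\nu K_P$. A point that is unlikely under the true class is therefore far from its Gaussian fit.

**Theorem 4** *Any two quadratic classes on an ellipsoid satisfy*

$$R_{\rm cal}\le\frac{5\nu(p+1)}{\ln(1/R^*)}.$$

*If they are congruent, the same bound holds for $R_G$.*

**Proof** Suppose that $Z_2\le Z_1$. The densities satisfy $f_1\le1/Z_1\le1/Z_2$, so $\min(f_1,f_2)\ge e^{-H_2}f_1$. Since $2R^*=\int\min(f_1,f_2)\,d\sigma$,

$$P_1(H_2\le t)\le2R^*e^t. \tag{7}$$

Take $\tau=\ln(1/R^*)/(4\nu)$. By Markov's inequality, (6) and (7),

$$P_2(L\ge\tau)\le P_2(K_2\ge\tau)\le\frac{p+1}{\tau},$$

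$$P_1(L\le\tau)\le P_1(K_1\ge\tau)+P_1(K_2\le2\tau)\le\frac{p+1}{\tau}+2\sqrt{R^*}.$$

The first claim follows because $\sqrt{R^*}\le1/\ln(1/R^*)$. If $Z_1<Z_2$, exchange the classes and use the threshold $-\tau$.

For congruent classes, $Z_1=Z_2$ and $\tau_G=0$. The last display then holds for both orderings of the classes, so it bounds both $P_1(L\le0)$ and $P_2(L>0)$. ■

The logarithm cannot be improved.

**Proposition 5** *On every ellipsoid, $\rho_X(\varepsilon)\ge1/(32\ln(1/\varepsilon)+8)$ for $0<\varepsilon<1/2$.*

**Proof** Put $\Delta^2=8\ln(1/\varepsilon)$, and use the affine coordinates $s=x_1$ and $y=\sqrt n\,(x_2,\dots,x_p)$. Give class $a$ a density proportional to $\exp(-\|y-c_a\|^2/2+g_as)$, where $c_1=0$ and $c_2=(\Delta,0,\dots,0)$.

As $n\to\infty$, the pair $(s,y)$ converges, with its moments, to a random sign $s$ and an independent $y\sim N(c_a,I)$. The constant $g_a$ lets us prescribe the law of the sign. By (2), $K_a$ converges to $1/P_a(s)+\|y-c_a\|^2$. Comparing $y_1$ with $\Delta/2$ has limiting error at most $\frac12e^{-\Delta^2/8}=\varepsilon/2$. Hence $R^*<\varepsilon$ for large $n$.

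Choose $P_1(s=1)=P_2(s=-1)=w$, where $w<1/2$ solves $1/w-1/(1-w)=\Delta^2$. The limit of $L$ is $-2\Delta y_1$ when $s=1$, and $2\Delta(\Delta-y_1)$ when $s=-1$. Both probabilities in (4) are therefore at least $w/2$ in the limit. So $\rho_X(\varepsilon)\ge w/4$, and $1/w\le\Delta^2+2$. ■

This proves Theorem 2(a). The example also explains why Definition 1 allows calibration. Take instead $P_a(s=1)=w_a$, fix a small $w_2$, and let $w_1\to0$. Then $\tau_G\to-\infty$, while $L$ stays bounded in probability on $\{s=-1\}$. Nearly all of class 2 is misclassified. Without calibration or congruence, even the sphere would fail.

## 4. Non-Ellipsoidal Manifolds

A *limit* is a weak limit of quadratic classes on $X$. The limits form a weakly compact set, and a tilt of a limit is again a limit.

**Definition 6** *A limit $\mu$ is thin if it is spanning and $\sigma(\operatorname{supp}\mu)=0$.*

On the probability simplex, for example, the classes proportional to $\exp(-n\sum_ix_i(1-x_i))$ converge to the uniform distribution on the vertices. The data collapses to a null set, but its covariance does not degenerate. We first show that this happens on every data manifold outside our three families.

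**Lemma 7** *There is a spanning limit $\mu$ with the following property. Every quadratic that is nonnegative on $Y=\operatorname{supp}\mu$ agrees on $Y$ with a sum of squares of affine functions.*

**Proof** Spanning limits exist, since $\sigma$ is one. Choose one for which $\mathcal K=\mathcal K(Y)$ has the smallest dimension.

Suppose that the relative boundary of $\mathcal K$ contains a matrix $M_0\succ0$. By Section 2.2, there are tilts of $\mu$ whose moment matrices tend to $M_0$. A subsequence converges to a spanning limit $\mu'$ with $M(\mu')=M_0$. A supporting hyperplane at $M_0$ gives a quadratic $q$ that is nonnegative and not identically zero on $Y$, with $\int q\,d\mu'=0$. Then $\mu'$ is supported in $Y\cap\{q=0\}$, which contradicts minimality.

Let $\mathcal L$ be the linear span of $\mathcal K$, and let $M\in\mathcal L$ be positive definite. Scale $M$ so that its upper left entry is 1, which places it in the affine hull of $\mathcal K$. The segment from $M(\mu)$ to $M$ consists of positive definite matrices. It therefore misses the relative boundary, so $M\in\mathcal K$.

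Now suppose that $v^TBv\ge0$ on $Y$. We have just shown that $\operatorname{tr}(BM)\ge0$ for all positive definite $M\in\mathcal L$. Adding a small multiple of $M(\mu)$ extends this to all positive semidefinite $M\in\mathcal L$. Since $\mathcal L$ meets the interior of the semidefinite cone, conic duality gives $B=B_0+B_1$ with $B_0\perp\mathcal L$ and $B_1\succeq0$ (Rockafellar, 1970, Section 16). On $Y$, the quadratic equals $v^TB_1v$, which is a sum of squares. ■

We need two results from algebraic geometry.

**(A)** Let $V\subset\mathbb P^p(\mathbb C)$ be a reduced algebraic set, defined over $\mathbb R$, whose real points are Zariski dense. Suppose that every real quadratic form that is nonnegative on $V(\mathbb R)$ is a sum of squares of real linear forms modulo the ideal of $V$. Then $V$ is 2-regular in the sense of Castelnuovo and Mumford (Blekherman et al., 2017). The irreducible case is due to Blekherman et al. (2016).

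**(B)** Every irreducible component of a 2-regular algebraic set has minimal degree in its span. It is therefore a linear space, a quadric hypersurface in its span, a rational normal scroll, or the Veronese surface or a cone over it (Eisenbud et al., 2006, Theorems 0.1 and 0.4). The singular varieties in this list are cones. A smooth scroll of dimension $r$ is a bundle over $\mathbb P^1$ whose fibers are $(r-1)$-planes, and for $r=1$ it is a rational normal curve (Eisenbud and Harris, 1987).

**Proposition 8** *A data manifold with no thin limit is an ellipsoid or is exceptional.*

**Proof** Take $Y$ from Lemma 7. By hypothesis, $\sigma(Y)>0$. Identify $y$ with $[v(y)]\in\mathbb P^p$, and let $V$ be the Zariski closure of $Y$.

We first check that $V(\mathbb R)=Y$. Let $[w]$ be a real point outside $Y$. By compactness, there is $c<1$ for which the form

$$\xi\mapsto c\|w\|^2\|\xi\|^2-(w^T\xi)^2$$

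is nonnegative on $v(Y)$. It is negative at $w$. Subtracting the sum of squares supplied by Lemma 7 gives a form that vanishes on $Y$ and is still negative at $w$. So $[w]\notin V$.

Thus (A) and (B) apply to $V$. The points of $Y$ are Zariski dense in each component, so each component is defined over $\mathbb R$. Choose a component $W$ with $\sigma(W(\mathbb R))>0$. Its dimension $r$ is at least $k$.

Since $W(\mathbb R)\subset X$ is bounded, $W$ contains no real line. In particular, $W$ is not a linear space. Nor is it a cone. The vertex of a cone would be a linear space stable under conjugation, so it would have a real point, and joining this to another real point of $W$ would give a real line.

Hence $W$ is smooth, and $W(\mathbb R)$ is a compact $r$-manifold without boundary contained in $X$. By invariance of domain, $r=k$ and $W(\mathbb R)$ is open in $X$. Since $X$ is connected, $X=W(\mathbb R)$. In particular, $W$ spans $\mathbb P^p$.

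If $W$ is a quadric, it has no real point at infinity. Its quadratic part is then definite, and $X$ is an ellipsoid. We may now assume that $p\ge r+2$.

Suppose that $W$ is a scroll with $r\ge2$. If $r\ge3$, every $(r-1)$-plane in $W$ is a fiber, because every morphism $\mathbb P^{r-1}\to\mathbb P^1$ is constant. If $r=2$, at most one line in $W$ is not a fiber. Indeed, two such lines would both meet every fiber, so $W$ would lie in their span, which has dimension at most $3<p$. In either case, take a real point of $W$ off this possible line. The fiber through it equals its own conjugate, so it contains a real line. This is a contradiction.

Therefore $W$ is a rational normal curve or the Veronese surface. It has a real point, so by Châtelet's theorem it is isomorphic over $\mathbb R$ to $\mathbb P^1$ or $\mathbb P^2$. It is embedded by all forms of one degree, and the hyperplane at infinity corresponds to a form $F$ with no real zero.

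For $\mathbb P^1$, the degree $p\ge3$ of $F$ must be even, say $2d$. Evaluating binary forms at $(\cos\frac\theta2,\sin\frac\theta2)$ shows that $X$ is a trigonometric curve. For $\mathbb P^2$, a linear substitution gives $F=\pm\|u\|^2$, and $X$ is a Veronese surface. ■

### 4.1 Modelling Classes Near a Thin Limit

We let two classes collapse onto the same null set at very different speeds, which makes them almost perfectly separable. A small additional tilt then determines the Gaussian discriminant, and this tilt says almost nothing about the label.

**Theorem 9** *If $X$ has a thin limit, then for every $\varepsilon>0$ there are quadratic classes satisfying (5).*

**Proof** Let $\mu$ be thin, with support $Y$, and put $\delta=\varepsilon/2$. Every tilt of $\mu$ is thin and has the same support.

*Step 1: we may assume that all atoms are small.* Let $M_*$ maximize the determinant on $\mathcal K(Y)$. Differentiating towards $v(y)v(y)^T$ gives $v(y)^TM_*^{-1}v(y)\le p+1$ on $Y$, as in Kiefer and Wolfowitz (1960). Replace $\mu$ by a tilt whose moment matrix is so close to $M_*$ that $K_\mu\le p+1+\delta$ on $Y$.

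If $y$ is an atom of mass $w$, then $wK_\mu(y)\le1$ by (2). Hence

$$p+1=\int K_\mu\,d\mu\le1+(1-w)(p+1+\delta),$$

and so $w\le\frac1{p+1}+\delta$.

By Fubini's theorem, for almost every unit vector $e$ the set $\{(x,x'):x\ne x',\ e^Tx=e^Tx'\}$ is $\mu\otimes\mu$-null. Fix such an $e$. The restriction of $\mu$ to a level set of $e^Tx$ is then zero or a single atom. So every level set has mass at most $\frac1{p+1}+\delta$.

*Step 2: a small tilt makes the discriminant nearly linear.* Write $M=M(\mu)$. For a quadratic $q$ with $\int q\,d\mu=0$, put

$$D=\int q\,vv^T\,d\mu,\qquad \mathcal Tq=v^TM^{-1}DM^{-1}v.$$

Then

$$\int q\,\mathcal Tq\,d\mu=\|M^{-1/2}DM^{-1/2}\|_F^2.$$

If $\mathcal Tq$ is constant on $Y$, this shows that $D=0$. Then $q$ is orthogonal to every quadratic, including itself, so $q=0$ on $Y$. Thus $\mathcal T$ is injective from the centered quadratics on $Y$ to the quadratics on $Y$ modulo constants. These spaces have the same dimension. We may therefore choose $q$ with $-\mathcal Tq=e^Tx+\text{const}$ on $Y$.

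Let $\mu_s\propto e^{sq}\mu$ and $L_s=K_{\mu_s}-K_\mu$. The derivative of $M(\mu_s)$ at $s=0$ is $D$. Hence

$$L_s/s\longrightarrow e^Tx+\text{const}\quad\text{uniformly on }Y\text{ as }s\to0. \tag{8}$$

For a finite measure on the line, the supremum of the masses of intervals of length $t$ tends to the mass of the largest atom as $t\to0$. So we can fix $s>0$ for which

- every level set of $L_s$ has $\mu$-mass at most $\frac1{p+1}+2\delta$;
- $|\mu_s(A)-\mu(A)|\le\delta$ for all Borel sets $A$;
- $(1+\varepsilon)^{-1}M\prec M(\mu_s)\prec(1+\varepsilon)M$.

*Step 3: approximation at two speeds.* Take quadratic classes $P_1^i\to\mu$. Since $\sigma(Y)=0$, there are open sets $U_i\supset Y$ with $P_1^i(U_i)<\varepsilon$. Since $\mu_s$ is a limit and $\mu_s(U_i)=1$, we can choose quadratic classes $P_2^i\to\mu_s$ with $P_2^i(U_i)>1-\varepsilon$. The pair $(P_1^i,P_2^i)$ has $R^*<\varepsilon$, and for large $i$ it satisfies the matrix inequalities in (5).

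The discriminants $L^i$ of these pairs converge uniformly on $X$ to $L_s$. Let $\tau_i$ be any thresholds. Along any subsequence with $\tau_i\to\tau\in[-\infty,\infty]$, the portmanteau theorem gives

$$\liminf_i2R(\tau_i)\ge\mu(L_s<\tau)+\mu_s(L_s>\tau)\ge1-\frac1{p+1}-3\delta.$$

Hence $R_{\rm cal}>\frac{p}{2(p+1)}-\varepsilon$ for large $i$. ■

### 4.2 Modelling Classes on the Exceptional Manifolds

Here we use classes with the same modes. Class 1 is much narrower than class 2 at one mode, and much wider at another. The following form of Laplace's method describes their Gaussian fits.

**Lemma 10** *Let $X$ be smooth and without boundary. Let $H\ge0$ be a quadratic on $X$ whose zeros $z_1,\dots,z_m$ are affinely independent. Suppose that $H$ has Hessian $S_j^{-1}\succ0$ in a chart centered at $z_j$. Given positive weights $w_j$ with sum one, there is an affine function $g$ such that the classes $P_n\propto e^{-nH+g}\sigma$ have the following properties.*

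*(i) The mass outside small disjoint charts is exponentially small. Let $j$ be the index of the chart, and let $y$ be $\sqrt n$ times the local coordinate. Then $(j,y)$ converges, in total variation and with all moments, to the law in which $j$ has probability $w_j$ and $y\mid j\sim N(0,S_j)$.*

*(ii) Let $f=(f_1,\dots,f_r)^T$ be a basis of the affine functions vanishing at every $z_j$, and let $D_j$ be the Jacobian of $f$ at $z_j$. If $C=\sum_jw_jD_jS_jD_j^T$ is invertible, then in chart $j$, locally uniformly in $y$,*

$$K_{P_n}\longrightarrow\frac1{w_j}+y^TD_j^TC^{-1}D_jy. \tag{9}$$

**Proof** Outside the charts, $H$ is bounded away from zero. In chart $j$, the function $nH$ converges to $y^TS_j^{-1}y/2$ and is at least a positive multiple of $\|y\|^2$. Dominated convergence gives (i), with weights proportional to $c_je^{g(z_j)}$ for some constants $c_j>0$. Affine independence lets us prescribe the values $g(z_j)$, and hence the weights.

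For (ii), choose affine functions $\ell_i$ with $\ell_i(z_j)=\delta_{ij}$, and compute (2) in the basis $(\ell_1,\dots,\ell_m,\sqrt nf)$. In chart $j$, this vector converges to $(e_j,D_jy)$, where $e_j$ is the $j$th unit vector. Its moment matrix converges to $\operatorname{diag}(w_1,\dots,w_m)\oplus C$. This gives (9). ■

**Theorem 11** *On an exceptional manifold, for every $\varepsilon>0$, there are quadratic classes with*

$$R^*<\varepsilon,\qquad P_1(L<0)>\tfrac12-\varepsilon,\qquad P_2(L>0)>\tfrac12-\varepsilon.$$

**Proof** Fix $0<\alpha<\beta$ with $\alpha+\beta<1$. We apply Lemma 10 to two quadratics $H_1,H_2$ with the same zeros. Class 1 gets weights $\alpha,\beta$ at $z_1,z_2$, and class 2 gets weights $\beta,\alpha$. The remaining mass is shared equally among the other zeros.

*Trigonometric curves.* Choose $d+1$ distinct angles $\theta_j$ that form a set symmetric under $\theta\mapsto-\theta$, with $\theta_2=-\theta_1$. For $\eta>0$, put

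$$G=F^{-2}\prod_{j=1}^{d+1}\bigl(1-\cos(\theta-\theta_j)\bigr),$$

$$H_1=G\cdot\bigl(\eta+1-\cos(\theta-\theta_2)\bigr),\qquad H_2=G\cdot\bigl(\eta+1-\cos(\theta-\theta_1)\bigr).$$

Each numerator is a product of $d+2\le2d$ factors of degree one, so $H_a$ is a product of two affine functions. The zeros are affinely independent, by trigonometric interpolation. The matrices $C_1,C_2$ of the two classes are invertible, because a nonzero trigonometric polynomial of degree at most $d$ cannot have $d+1$ double zeros.

Let $S$ be the limiting variance of class 2 at $z_1$. That of class 1 is $\gamma S$, where

$$\gamma=\frac{\eta}{\eta+1-\cos(\theta_1-\theta_2)}.$$

Since $C_2\succeq\beta SD_1D_1^T$, formula (9) shows that the limit of $L$ at $z_1$ is at most

$$\frac1\beta-\frac1\alpha+\frac{y^2}{\beta S}.$$

Under class 1, the last term is distributed as $\gamma\chi_1^2/\beta$. So this bound is negative with conditional probability tending to one as $\gamma\to0$.

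*Veronese surfaces.* For $0<\gamma<1$, put

$$H_1=\tfrac12\left(u_1^2u_2^2+u_1^2u_3^2+\gamma u_2^2u_3^2\right),\qquad H_2=\tfrac12\left(u_1^2u_2^2+\gamma u_1^2u_3^2+u_2^2u_3^2\right).$$

The zeros are the three coordinate axes. The functions $u_i^2$ show that they are affinely independent. With $f=(u_1u_2,u_1u_3,u_2u_3)^T$, we find

$$C_1=\operatorname{diag}\Bigl(\alpha+\beta,\ 1-\beta,\ \frac{1-\alpha}\gamma\Bigr),\qquad C_2=\operatorname{diag}\Bigl(\alpha+\beta,\ \frac{1-\alpha}\gamma,\ 1-\beta\Bigr).$$

At $z_1$, the coordinate $y_3=\sqrt n\,u_3$ has limiting variance 1 under class 1 and $1/\gamma$ under class 2. By (9), the limit of $L$ there is

$$\frac1\beta-\frac1\alpha+y_3^2\Bigl(\frac\gamma{1-\alpha}-\frac1{1-\beta}\Bigr)<0.$$

*Conclusion.* In both cases, the same calculation applies at $z_2$ with the classes exchanged. Let $n\to\infty$ and then $\gamma\to0$. The lower limits of $P_1(L<0)$ and $P_2(L>0)$ are at least $\alpha$. At each of $z_1$ and $z_2$, the overlap of the two limiting Gaussians tends to zero. So the upper limit of $R^*$ is at most $(1-\alpha-\beta)/2$. It remains to take $\alpha$ and $\beta$ close to $1/2$. ■

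Proposition 8 and Theorem 9 prove Theorem 2(c). Since $p/(2p+2)\ge1/4$, they also prove (b) when $X$ is not exceptional. Theorem 11 and (4) prove (b) in the remaining cases. The proof of Theorem 2 is complete.

### 4.3 Modelling Congruent Classes

One may hope that the failure disappears when the classes have the same shape. We call $X$ *homogeneous* if, after a translation, it is an orbit of a closed connected subgroup $\Gamma$ of $SO(p)$.

**Theorem 12** *Let $X$ be a homogeneous data manifold. If $X$ is a sphere, all congruent pairs of quadratic classes satisfy $R_G\le15p(p+1)/\ln(1/R^*)$. Otherwise, there is $c_X>0$ such that some congruent pairs have $R_G\ge c_X$ and arbitrarily small $R^*$.*

**Proof** The first claim is part of Theorem 4. Suppose that $X$ is not a sphere. Since $X$ is contained in a sphere, it is not an ellipsoid. By Proposition 8, it has a thin limit or is exceptional. Recall that $\tau_G=0$ for congruent classes.

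Let $\mu$ be a thin limit with support $Y$. By (8), we may assume after a tilt that $K_\mu$ is not constant on $Y$. Then $K_\mu>\min_XK_\mu$ on a set of positive $\mu$-measure.

Let $Q\in\Gamma$ have the Haar distribution. For each $x\in X$, both $Qx$ and $Q^{-1}x$ have law $\sigma$. By Fubini's theorem, the image measure $Q\mu$ almost surely gives mass zero to $Y$. Also, with positive probability,

$$\mu\{x:K_\mu(Q^{-1}x)<K_\mu(x)\}>0.$$

Fix a $Q$ with both properties, and denote the last mass by $4c_X$.

Take quadratic classes $P_1^i\to\mu$ and set $P_2^i=QP_1^i$. Their limits are mutually singular, and total variation distance is weakly lower semicontinuous. So $R^*\to0$. Moreover, $L^i(x)\to K_\mu(Q^{-1}x)-K_\mu(x)$ uniformly on $X$. Hence $\liminf R_G\ge2c_X$.

Now let $X$ be exceptional. The group $\Gamma$ acts on its Zariski closure through a compact connected subgroup of $PGL_2(\mathbb R)$ or $PGL_3(\mathbb R)$, transitively on the real points. After a linear change of parameters, it therefore acts by all rotations of the angle $\theta$, or by all of $SO(3)$. The denominator $F$ is invariant, so it is constant on the circle or on $S^2$.

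For the surface, the rotation $(u_1,u_2,u_3)\mapsto(u_2,u_1,-u_3)$ is induced by an element of $\Gamma$. For the curve, the distance between two points is an even function of the difference of their angles. So $\theta\mapsto-\theta$ preserves distances, and it extends to an isometry of $\mathbb R^p$.

These maps exchange $H_1$ and $H_2$, and also the two sets of weights, in the proof of Theorem 11. We may thus take class 2 there to be the image of class 1. This gives $R^*<\varepsilon$ and $R_G>1/2-\varepsilon$. ■

A homogeneous manifold of dimension $k$ is a sphere exactly when its affine hull has dimension $k+1$. The negative parts of Theorems 2 and 12 therefore apply to

- products of two or more spheres of positive dimension;
- the matrix groups $SO(n)$, $n\ge3$;
- the Stiefel manifolds of $r$-frames in $\mathbb R^n$, $2\le r<n$;
- the Grassmann manifolds of proper nonzero subspaces of $\mathbb R^n$, $n\ge3$, represented by projection matrices.

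Theorem 2 also covers simplices, cubes, and the unit sphere of every norm that does not come from an inner product.

## 5. Kernel Gaussian Classifiers

A kernel can enter in two ways. The first is to assume that the classes are quadratic in the feature space. The data manifold is then the image of the feature map.

**Corollary 13** *Let $X$ be the image of $S^{p-1}$, $p\ge2$, under the feature map of a polynomial kernel of degree $d\ge1$. For $(1+x^Tx')^d$, the manifold $X$ is Gaussian-reliable if and only if $d=1$. For $(x^Tx')^d$, it is Gaussian-reliable if and only if $d=1$ or $p=d=2$. In all other cases, the usual Gaussian classifier also fails for congruent classes, as in Theorem 12.*

**Proof** The kernels are rotation invariant, so $X$ is homogeneous, of dimension $p-1$. It is a sphere exactly when its affine hull has dimension $p$. Modulo constants, its affine functions are the spherical harmonics of degrees $1,\dots,d$ for the first kernel. For the second, they are those of the positive degrees among $d,d-2,\dots$. These spaces have dimension $p$ only in the listed cases. Now apply Theorems 2 and 12. ■

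The second way is to keep the classes quadratic on $X$ and fit the Gaussians to richer features $\phi(x)\in\mathbb R^N$, within their affine hull. This replaces the affine functions in (2) by the space $\mathcal F$ spanned by 1 and the coordinates of $\phi$. We write $K^\phi$ for the resulting function.

On an ellipsoid, reliability survives whenever $\phi$ is continuous and $\mathcal F$ contains the affine functions. Indeed, $K^\phi\ge K$, so the proof of Theorem 4 bounds the calibrated error with $\dim\mathcal F$ in place of $p+1$. On the other closed analytic submanifolds of the sphere, richer analytic features do not restore reliability.

**Theorem 14** *Let $X\subset S^{p-1}$ be a real-analytic data manifold without boundary, of dimension $k\le p-2$. Let $\phi:X\to\mathbb R^N$ be injective and real-analytic. There is $c=c(X,\phi)>0$ with the following property. Some pairs of quadratic classes on $X$ have arbitrarily small Bayes error, while the Gaussian classifier fitted to $\phi(x)$ has error at least $c$ for every threshold.*

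**Proof** We first choose two modes. Fix $z_1\in X$, with tangent space $T_1$, and let $\pi$ be the orthogonal projection with kernel $T_1$. A chord of the sphere is not tangent to it at either end, so $\pi(z-z_1)\ne0$ for $z\in X\setminus\{z_1\}$.

Suppose that $T_zX\subset T_1+\mathbb R(z-z_1)$ for all such $z$. Then the direction of $\pi(z-z_1)$ has zero derivative on the connected set $X\setminus\{z_1\}$. So $X$ lies in an affine space of dimension $k+1<p$, which is impossible.

Hence there is a point $z_2$, with tangent space $T_2$ and chord $e=z_2-z_1$, such that the $(k+1)$-dimensional spaces $T_1+\mathbb Re$ and $T_2+\mathbb Re$ differ. Choose

$$t_1\in T_1\setminus(T_2+\mathbb Re),\qquad t_2\in T_2\setminus(T_1+\mathbb Re).$$

Let $h_0$ be the squared distance to the line through $z_1$ and $z_2$. Let $h_1$ and $h_2$ be the squared distances to the planes $z_1+\operatorname{span}(e,t_2)$ and $z_1+\operatorname{span}(e,t_1)$, respectively. For $0<\gamma\le1$, put $H_a=h_a+\gamma h_0$.

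The line meets $X$ only at $z_1$ and $z_2$, and is not tangent to $X$ there. So Lemma 10(i) applies. Give class 1 the weights $\alpha,1-\alpha$ and class 2 the weights $1-\alpha,\alpha$.

Let $S_1,S_2$ be the limiting covariances of the two classes at $z_1$. The Hessian of $h_1$ is positive definite on $T_1$, so $S_1$ is bounded uniformly in $\gamma$. The Hessian $S_2^{-1}$ is also bounded uniformly in $\gamma$, and it is $O(\gamma)$ in the direction $t_1$. This has two consequences.

- Under class 1, the vector $S_2^{-1/2}y$ is bounded in probability, uniformly in $\gamma$.
- As $\gamma\to0$, the overlap of $N(0,S_1)$ and $N(0,S_2)$ tends to zero.

The same holds at $z_2$ with the classes exchanged. Hence $R^*\to0$ when $n\to\infty$ and then $\gamma\to0$.

We now compare the two distances at $z_1$. Since $\phi$ is injective, some $f\in\mathcal F$ has $f(z_1)=1$ and $f(z_2)=0$. It shows that $\liminf_nK_1^\phi\ge1/\alpha$, locally uniformly in $y$.

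By analyticity, no nonzero member of $\mathcal F$ vanishes to infinite order at $z_1$. So $\mathcal F$ has a basis $f_i$ whose lowest-order Taylor terms at $z_1$ are linearly independent. Let $m_i$ be their degrees, and let $m=\max_im_i$. The functions $n^{m_i/2}f_i(y/\sqrt n)$ converge to these Taylor terms, and in the chart they are bounded by multiples of $\|y\|^{m_i}$.

Keeping only the contribution of this chart to the denominator in (2), we obtain

$$\limsup_nK_2^\phi\le\frac{\kappa(S_2^{-1/2}y)}{1-\alpha},\qquad \kappa(y)=\max_{\deg q\le m}\frac{q(y)^2}{E\,q(\xi)^2},\quad\xi\sim N(0,I_k).$$

The function $\kappa$ is a fixed polynomial. So there is a constant $A$, independent of $\alpha$ and $\gamma$, such that $\kappa(S_2^{-1/2}y)\le A$ with conditional probability at least $1/2$ under class 1. Enlarge $A$ so that it also serves at $z_2$.

Fix $\alpha$ with $A/(1-\alpha)<1/\alpha$. For the discriminant $K_2^\phi-K_1^\phi$, both probabilities in (4) then have lower limit at least $\alpha/2$. We may take $c=\alpha/5$. ■

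## 6. Finite Sample Set

The failures above occur with exact moments, so they are not caused by a shortage of data. On an ellipsoid, by contrast, the guarantee survives estimation as soon as the sample size is a large multiple of the dimension. No condition on the concentration parameters is needed.

**Proposition 15** *Let two quadratic classes on an ellipsoid each be fitted by the empirical mean and covariance of $n\ge p+1$ independent samples. There is a threshold, depending on the classes but not on the samples, whose expected error is at most*

$$\frac{9\nu(p+1)}{\ln(1/R^*)}+\frac{p+2}{n+1}.$$

*For congruent classes, the threshold $0$ has this property.*

**Proof** The empirical measures are almost surely spanning. Let $\hat K_a$ be the function (2) for class $a$.

Add a fresh point $x$ from the same class. Its leverage among the $n+1$ vectors $v(\cdot)$ is $\hat K_a(x)/(n+\hat K_a(x))$. The leverages are exchangeable and sum to $p+1$. So Markov's inequality gives

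$$\Pr(\hat K_a(x)\ge\tau)\le\frac{p+1}{n+1}\cdot\frac{n+\tau}{\tau}\le\frac{p+1}\tau+\frac{p+1}{n+1}.$$

By Lemma 3, the sample mean of $H_a$ exceeds $2\nu$ with probability at most $e^{-n\nu/2}\le1/(n+1)$. Outside this event, (6) gives $H_a\le2\nu\hat K_a$.

Now repeat the proof of Theorem 4 with $\tau=\ln(1/R^*)/(8\nu)$. The expected error on each class is at most

$$\frac{p+1}\tau+\frac{p+2}{n+1}+2\sqrt{R^*},$$

which gives the stated bound. ■

## 7. Conclusions

For two quadratic classes on a compact connected Lipschitz manifold, a small Bayes error guarantees a small calibrated Gaussian error exactly when the manifold is an ellipsoid. In this worst-case sense, the success of the Gaussian approximation on the sphere is a property of the sphere itself, and does not extend to normalized data in general.

There are two reasons for failure elsewhere. On most manifolds a class can collapse to a null set while its covariance stays nondegenerate. On the exceptional manifolds, two classes can be narrow and wide at opposite modes, and no single threshold serves both modes.

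Our counterexamples use highly concentrated classes, so the Gaussian classifier may still work well on a given data set. We have not determined the best dependence on $p$ in Theorem 4, and our kernel results do not cover feature spaces of infinite dimension.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $X$, $k$, $p$ | data manifold, its dimension, dimension of its affine hull |
| $\sigma$ | normalized Hausdorff measure on $X$ |
| $H$, $Z$ | quadratic and normalizing constant of a class |
| $v(x)$, $M(\mu)$ | the vector $(1,x^T)^T$, moment matrix |
| $\mathcal K(Y)$ | set of moment matrices of distributions on $Y$ |
| $K_\mu$ | one plus the squared Mahalanobis distance |
| $L$, $\tau$ | Gaussian discriminant $K_2-K_1$, threshold |
| $R^*$, $R_G$, $R_{\rm cal}$ | Bayes, Gaussian and calibrated Gaussian errors |
| $\rho_X(\varepsilon)$ | supremum of $R_{\rm cal}$ subject to $R^*\le\varepsilon$ |
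| $\nu$ | constant of Lemma 3, equal to $3p$ on the sphere |
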